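# Sharp Momentum Thresholds for the Accelerated Halpern Algorithm for Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much momentum the accelerated Halpern algorithm of Sakurai and Iiduka can tolerate. Let the anchoring weights $a_n$ satisfy Wittmann's conditions, and let the momentum parameters $\beta_n\ge0$ tend to zero. Strong convergence was known when $\beta_n=O(a_n^2)$ and the residuals are assumed to be bounded. We remove the boundedness assumption and show that, in Hilbert spaces, the threshold for $\beta_n/a_n$ is $8/9$. Next, we examine the threshold itself. When $\beta_n\le 8a_n/9$, the algorithm converges strongly for every nonexpansive mapping with a fixed point if and only if $\sum(8a_n/9-\beta_n+a_n^2)=\infty$. More generally, we locate the boundary of convergence to within $O(a_n^3)$. Finally, we show that, over the class of all Banach spaces, the threshold for the residuals to vanish is $1/\sqrt2$. Below it, the algorithm converges strongly in every uniformly smooth space.

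**Keywords** conjugate gradient direction · fixed point · Halpern algorithm · momentum · nonexpansive mapping · sharp threshold

**Mathematics Subject Classification** 47H09 · 47H10 · 47J26 · 65K05

## 1 Introduction

The *Halpern algorithm* [7] is a basic tool for finding fixed points of nonexpansive mappings. Under standard conditions on its anchoring weights $a_n$, it converges strongly in Hilbert spaces [17] and in uniformly smooth Banach spaces [13,15,18].

Building on [8], Sakurai and Iiduka [14] added to it a conjugate gradient direction with momentum parameters $\beta_n$. They proved strong convergence in a Hilbert space, assuming that $\beta_n=O(a_n^2)$ and that the residuals of the iterates are bounded. The idea was carried over to the Mann and CQ algorithms in [4].

Later analyses of inertial Halpern algorithms, such as [16], require the momentum term to be of smaller order than $a_n$ along the iterates. The recent theory of inexact Halpern algorithms [5] requires summable perturbations. In both cases the momentum is treated as a negligible error. Nonvanishing momentum is possible in Krasnosel'skiĭ–Mann algorithms [3,11], but these analyses rely on an averaging step that the algorithm of [14] does not have.

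In this paper, we study momentum that competes with the anchor. Our main contributions are the following. They hold under Wittmann's conditions on $(a_n)$ and for $\beta_n\to0$, and they need neither a boundedness assumption nor any regularity of $(\beta_n)$.

- In Hilbert spaces, the algorithm converges strongly if $\limsup\beta_n/a_n<8/9$. It can fail in $\mathbb R^3$, even with bounded iterates, if $\liminf\beta_n/a_n>8/9$.
- The boundary of convergence is an algebraic curve $\beta=\frac89a+\frac{188}{243}a^2+O(a^3)$, which we determine up to the cubic term. This yields necessary and sufficient conditions in the two regimes of Corollary 3.1(ii) and (iii).
- In every Banach space, the algorithm is asymptotic to the Halpern algorithm if $\limsup\beta_n/a_n<1/\sqrt2$. This constant is sharp for the class of all Banach spaces.

To our knowledge, these thresholds are new. Several of the techniques have precedents. Quadratic Lyapunov functions derived from frequency-domain inequalities are used in [10]. Rotations and planar cycles serve as test cases for momentum methods in [3,6]. Extremal orbits in spaces of bounded functions go back to [1]; see [2] for the Halpern algorithm.

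Section 2 collects the preliminaries. Section 3 states and proves the main theorems. Section 4 gives examples and lists the cases that remain open.

## 2 Mathematical Preliminaries

Let $X$ be a real Banach space and $\mathbb N:=\{0,1,\dots\}$. For $t\in\mathbb R$, put $t^\pm:=\max\{\pm t,0\}$. Asymptotic estimates are understood for all large $n$. Unless stated otherwise, their constants may depend on the mapping, the initial point, and the parameter sequences.

### 2.1 Fixed point problem

A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on its domain. Its fixed point set is $\mathrm{Fix}(T)$. In a Hilbert space, $P_C$ is the metric projection onto a nonempty, closed, convex set $C$.

**Problem 2.1** *Given a nonexpansive $T\colon X\to X$ with $\mathrm{Fix}(T)\ne\emptyset$, find a point of $\mathrm{Fix}(T)$.*

**Proposition 2.1** [9,12] *Let $X$ be a Euclidean space or a space $\ell^\infty(\Gamma)$. Every nonexpansive mapping from a subset of $X$ into $X$ has a nonexpansive extension to $X$.*

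For $\ell^\infty(\Gamma)$, one applies [12] to each coordinate.

### 2.2 The Halpern algorithm and the critical curve

The *Halpern sequence* with anchor $u$ and weights $(t_n)\subset(0,1)$ is
$$h_0:=u,\qquad h_{n+1}:=t_nu+(1-t_n)Th_n .$$
It is bounded, since $\|h_n-x\|\le\|u-x\|$ for $x\in\mathrm{Fix}(T)$.

**Proposition 2.2** *Suppose that $t_n\to0$, $\sum t_n=\infty$, and $\sum|t_{n+1}-t_n|<\infty$.*

(i) [17] *If $X$ is a Hilbert space, then $h_n\to P_{\mathrm{Fix}(T)}(u)$ strongly.*

(ii) [13,15] *If $X$ is uniformly smooth, then $(h_n)$ converges strongly to a fixed point.*

(iii) *In any $X$, $\sum t_n(\|h_{n+1}-h_n\|+\|h_n-h_{n-1}\|)<\infty$.*

Part (iii) follows by summing $\|h_{n+1}-h_n\|\le(1-t_n)\|h_n-h_{n-1}\|+O(|t_n-t_{n-1}|)$.

The next result is a variant of a standard lemma [18]. It allows damping of either sign and an unbounded scale $S_n$.

**Proposition 2.3** *Let $(\theta_n)\subset[0,\infty)$ and $(\delta_n)\subset\mathbb R$ tend to $0$, with $\sum\theta_n=\infty$. Suppose that, for some $c,K>0$,*
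$$\sum_{k=m}^n\delta_k\ge c\sum_{k=m}^n\theta_k-K\qquad(m\le n).$$
*Let $(S_n)\subset[1,\infty)$ be nondecreasing. Suppose that, for all large $n$, $L_n\ge0$ and*
$$L_{n+1}\le(1-\delta_n)L_n+\{\varepsilon_n(\theta_n+\theta_{n-1}+\theta_{n-2})+c_n\}S_n,$$
*where $\varepsilon_n,c_n\ge0$, $\varepsilon_n\to0$, and $\sum c_n<\infty$. Then $L_n=o(S_n)$.*

*Proof* Put $A_n:=\sum_{j<n}\theta_j$. For large $k\le n$, we have $\prod_{j=k}^{n-1}(1-\delta_j)\le e^Ke^{-c(A_n-A_k)}$. Hence, for large $m<n$,
$$e^{-K}\frac{L_n}{S_n}\le L_me^{-c(A_n-A_m)}+\sum_{k\ge m}c_k+\sup_{k\ge m}\varepsilon_k\sum_{k=m}^{n-1}(A_{k+1}-A_{k-2})e^{-c(A_n-A_{k+1})}.$$
Comparison with $\int_{-\infty}^{A_n}e^{-c(A_n-s)}ds$ bounds the last sum by $3e^{3c\sup_j\theta_j}/c$. Let $n\to\infty$ and then $m\to\infty$. □

For $a<1$, write $\rho:=1-a$ and define
$$F(a,\beta):=(1-\rho\beta)^2+\beta^2-\rho^2-\frac{\beta(1+\rho\beta)^2}{4\rho}.$$
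Up to terms of third order at the origin,
$$F(a,\beta)=2a-\tfrac94\beta-a^2+\tfrac74a\beta+\tfrac32\beta^2 .$$
The implicit function theorem gives a smooth function $b\colon[0,a_*]\to[0,1)$ with $b(0)=0$ and $F(a,b(a))=0$, which we call the *critical curve*. As $(a,\beta)\to(0,0)$,
$$b(a)=\tfrac89a+\tfrac{188}{243}a^2+O(a^3),\qquad F(a,\beta)=\left(\tfrac94+o(1)\right)(b(a)-\beta).\tag{1}$$
We set $b(a):=0$ for $a>a_*$; this convention affects only finitely many terms below.

**Proposition 2.4** *Let $a,\beta\in[0,1)$ and $\sigma:=\beta/(2-\beta)$. In a Hilbert space, put*
$$W(x,y):=\|x\|^2+\sigma\left(\|x-y\|^2+(1-2a)\|y\|^2\right).$$
*Then, for all $x,y,z$,*
$$(1-\rho\beta)(1-\beta/2)\{W(x,y)-W(y,z)\}+F(a,\beta)\|y\|^2\le\|x-\beta y+\rho\beta z\|^2-\rho^2\|y\|^2 .$$

*Proof* We have
$$(1-\beta/2)W(x,y)=\|x\|^2-\beta\langle x,y\rangle+\rho\beta\|y\|^2 .$$
Add $\rho\beta\|x-\frac{1+\rho\beta}{2\rho}y+z\|^2\ge0$ to the left side of the inequality. The coefficients of $\|x\|^2$, $\|y\|^2$, $\|z\|^2$, $\langle x,y\rangle$, $\langle x,z\rangle$, and $\langle y,z\rangle$ then become
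$$1,\quad\beta^2-\rho^2,\quad\rho^2\beta^2,\quad-2\beta,\quad2\rho\beta,\quad-2\rho\beta^2 .$$
These are the coefficients on the right side. □

## 3 Momentum Thresholds for the Accelerated Halpern Algorithm

We analyze the following algorithm for Problem 2.1.

**Algorithm 3.1** [14]

*Step 0. Take $\mu\in(0,1]$, $\alpha>0$, $x_0\in X$, $(\alpha_n)\subset(0,1)$, and $(\beta_n)\subset[0,\infty)$. Put $d_0:=(Tx_0-x_0)/\alpha$.*

*Step 1. For $n=0,1,\dots$, compute*
$$d_{n+1}:=\frac1\alpha(Tx_n-x_n)+\beta_nd_n,\qquad x_{n+1}:=\mu\alpha_nx_0+(1-\mu\alpha_n)(x_n+\alpha d_{n+1}).$$

Throughout, we write
$$a_n:=\mu\alpha_n,\qquad\rho_n:=1-a_n,\qquad\eta_n:=a_n+\beta_n,\qquad\gamma_n:=b(a_n)-\beta_n .$$

**Assumption 3.1** *The parameters satisfy* (C1) $\alpha_n\to0$, (C2) $\sum\alpha_n=\infty$, *and* $\beta_n\to0$.

The next two conditions are imposed only where indicated.

- (C3) $\sum|\alpha_{n+1}-\alpha_n|<\infty$.
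- (A$_\kappa$) There is $K$ such that $\sum_{k=m}^n\beta_k\le\kappa\sum_{k=m}^na_k+K$ for all $m\le n$. Here $\kappa>0$.

Condition (A$_\kappa$) holds whenever $\limsup\beta_n/a_n<\kappa$. Our first theorem concerns Hilbert spaces.

**Theorem 3.1** *Let Assumption 3.1 hold. In* (i) *and* (ii)*, let $X$ be a Hilbert space and $x^\star:=P_{\mathrm{Fix}(T)}(x_0)$.*

(i) *Suppose that* (A$_\kappa$) *holds for some $\kappa<8/9$. Then $x_n\to x^\star$ strongly if and only if the Halpern sequence with anchor $x_0$ and weights $(a_n)$ converges strongly to $x^\star$. In particular, $x_n\to x^\star$ under* (C3).

(ii) *If* (C3) *holds, $\sum\gamma_n^-<\infty$, and $\sum\gamma_n^+=\infty$, then $x_n\to x^\star$ strongly.*

(iii) *There is an absolute constant $C_0>0$ with the following property. If* (C3) *holds and $\sum(\gamma_n+C_0a_n^3)^+<\infty$, then there are a nonexpansive $T$ on Euclidean $\mathbb R^3$ with a fixed point, and a point $x_0$, such that $(x_n)$ is bounded and $\|x_n-Tx_n\|\not\to0$.*

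The main theorem of [14] assumes (C1)–(C3), $\beta_n\le\alpha_n^2$, and boundedness of $(Tx_n-x_n)$. It is a special case of (i), in which the last assumption is not needed. Part (iii) shows that assuming boundedness would not raise the threshold.

Call the parameters *admissible* if $x_n\to P_{\mathrm{Fix}(T)}(x_0)$ strongly for every Hilbert space, every $T$ as in Problem 2.1, and every $x_0$.

**Corollary 3.1** *Let Assumption 3.1 and* (C3) *hold.*

(i) *The parameters are admissible if $\limsup\beta_n/a_n<8/9$. They are not admissible if $\liminf\beta_n/a_n>8/9$.*

(ii) *If $\beta_n\le\frac89a_n$ for all large $n$, they are admissible if and only if $\sum(\frac89a_n-\beta_n+a_n^2)=\infty$.*

(iii) *Put $\Delta_n:=\frac89a_n+\frac{188}{243}a_n^2-\beta_n$. Suppose that $\sum a_n^3<\infty$ and that at least one of $\sum\Delta_n^+$ and $\sum\Delta_n^-$ is finite. Then the parameters are admissible if and only if $\sum\Delta_n^+=\infty$.*

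*Proof* Use (1) and Theorem 3.1. In the second case of (i), $\gamma_n+C_0a_n^3$ is eventually negative. In (ii), both $\gamma_n$ and $\gamma_n+C_0a_n^3$ eventually lie between two positive multiples of $\frac89a_n-\beta_n+a_n^2$. In (iii), both differ from $\Delta_n$ by absolutely summable sequences. □

Without the inner product, the constant changes.

**Theorem 3.2** *Let Assumption 3.1 and* (C3) *hold.*

(i) *Let $X$ be any Banach space, and let $(h_n)$ be the Halpern sequence with anchor $x_0$ and weights $(a_n)$. If* (A$_\kappa$) *holds for some $\kappa<1/\sqrt2$, then $(x_n)$ is bounded, $\|x_n-Tx_n\|\to0$, and $\|x_n-h_n\|\to0$. If $X$ is also uniformly smooth, then $(x_n)$ converges strongly to a fixed point.*

(ii) *If $\liminf\beta_n/a_n>1/\sqrt2$, then there are a nonexpansive $T$ on a space $\ell^\infty(\Gamma)$ with a fixed point, and a point $x_0$, such that $(x_n)$ is bounded and $\|x_n-Tx_n\|\not\to0$.*

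### 3.1 Proof of Theorem 3.1

Assumption 3.1 is in force from now on. Put $u:=x_0$ and $v_n:=\alpha d_n$, so that $v_0=Tu-u$ and
$$v_{n+1}=Tx_n-x_n+\beta_nv_n,\qquad x_{n+1}=a_nu+\rho_n(Tx_n+\beta_nv_n).\tag{2}$$
Since boundedness is not known, we measure errors against
$$S_n:=1+\max_{k\le n}\|x_k\|.$$
If $\nu\ge0$ and $\nu\kappa<1$, then (A$_\kappa$) implies, with $c:=(1-\nu\kappa)/(1+\kappa)>0$ and some $K'$, that
$$\sum_{k=m}^n(a_k-\nu\beta_k)\ge c\sum_{k=m}^n\eta_k-K'\qquad(m\le n).\tag{3}$$

**Lemma 3.1** *The following hold in any Banach space.*

(i) *The vectors $Tx_n$, $v_n$, and $x_{n+1}$ are $O(S_n)$, and $x_{n+1}-Tx_n=O(\eta_n)S_n$. Moreover,*
$$x_{n+1}=a_nu+\rho_nTx_n+\beta_n(x_n-\rho_nx_{n-1}-a_nu)+O(\beta_n|a_n-a_{n-1}|)S_n.\tag{4}$$

(ii) *If $(h_n)$ is bounded and $\|x_n-h_n\|=o(S_n)$, then $(x_n)$ is bounded and $\|x_n-h_n\|\to0$.*

(iii) *Suppose that* (A$_\kappa$) *holds for some $\kappa$ and that $\|x_n-x_{n-1}\|=o(S_n)$. Then $(x_n)$ is bounded and $\|x_n-h_n\|\to0$, where $(h_n)$ is the Halpern sequence with anchor $u$ and weights $(a_n)$.*

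*Proof* (i) The update of $x_n$ gives
$$\rho_{n-1}v_n=x_n-x_{n-1}+a_{n-1}(x_{n-1}-u).\tag{5}$$
Together with $\|Tx_n\|\le\|T0\|+\|x_n\|$ and (2), this proves the bounds. It also gives
$$\rho_nv_n=x_n-\rho_nx_{n-1}-a_nu+\frac{a_{n-1}-a_n}{\rho_{n-1}}(x_n-u),$$
which proves (4).

(ii) For some $M$ and all $k$, we have $\|x_k\|\le M+S_k/2$. Hence $S_n\le2(M+1)$.

(iii) Equation (5) gives $v_n=o(S_n)$. Therefore,
$$\|x_{n+1}-h_{n+1}\|\le(1-a_n)\|x_n-h_n\|+o(\beta_n)S_n .$$
Apply Proposition 2.3 with $\theta_n=\eta_n$, using (3) with $\nu=0$, and then apply (ii). □

The next lemma is the main estimate. The coefficient $\sigma$ in Proposition 2.4 varies with $\beta_n$ and may oscillate arbitrarily. Nonexpansivity lets us replace it by a regular majorant, because the quantity it multiplies is almost nonincreasing.

**Lemma 3.2** *Let $X$ be a Hilbert space, and let $(h_n)$ be a Halpern sequence with anchor $u$ and weights $t_n=O(a_n)$. For large $n$, put*
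$$\sigma_n:=\frac{\beta_n}{2-\beta_n},\qquad\delta_n:=\frac{F(a_n,\beta_n)}{(1-\rho_n\beta_n)(1-\beta_n/2)},$$
$$g_n:=a_nu+\rho_nTh_n+\beta_n(h_n-\rho_nh_{n-1}-a_nu)-h_{n+1},$$
$$s_n:=\|h_{n+1}-h_n\|+\|h_n-h_{n-1}\|+|a_n-a_{n-1}|.$$
*Let $\tau_n\ge\sigma_n$ with $\tau_n\to0$. Then there are numbers $L_n\ge\|x_n-h_n\|^2$ such that*
$$L_{n+1}\le(1-\delta_n)L_n+O(w_n)S_n^2,$$
*where*
$$w_n:=\|g_n\|+\beta_ns_n+(\tau_n-\sigma_n)(\eta_n+\eta_{n-1})+(\tau_{n+1}-\tau_n)^++\tau_n|\delta_n| .$$

*Proof* Put $e_n:=x_n-h_n$. Equation (4) gives
$$e_{n+1}-\beta_ne_n+\rho_n\beta_ne_{n-1}=\rho_n(Tx_n-Th_n)+g_n+O(\beta_ns_n)S_n .$$
All these vectors are $O(S_n)$, so nonexpansivity implies
$$\|e_{n+1}-\beta_ne_n+\rho_n\beta_ne_{n-1}\|^2-\rho_n^2\|e_n\|^2\le O(\|g_n\|+\beta_ns_n)S_n^2 .$$
Define
$$E_n:=\|x_n-x_{n-1}\|^2+(1-2a_{n-1})\|e_{n-1}\|^2 .$$
For large $n$, we have $E_n\ge0$, and both $E_n$ and $E_{n+1}$ are $O(S_n^2)$.

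Apply Proposition 2.4 to $(e_{n+1},e_n,e_{n-1})$ with $(a,\beta)=(a_n,\beta_n)$. The two brackets multiplied by $\sigma_n$ differ from $E_{n+1}$ and $E_n$ by $O(s_n)S_n^2$. Hence
$$\|e_{n+1}\|^2-\|e_n\|^2+\sigma_n(E_{n+1}-E_n)\le-\delta_n\|e_n\|^2+O(\|g_n\|+\beta_ns_n)S_n^2.\tag{6}$$

On the other hand, Lemma 3.1(i), $h_{n+1}-Th_n=O(a_n)$, and nonexpansivity give
$$\|x_{n+1}-x_n\|\le\|x_n-x_{n-1}\|+O(\eta_n+\eta_{n-1})S_n,\qquad\|e_n\|\le\|e_{n-1}\|+O(\eta_{n-1})S_n .$$
We thus obtain the one-sided bound
$$E_{n+1}-E_n\le O(\eta_n+\eta_{n-1})S_n^2.\tag{7}$$

Set $L_n:=\|e_n\|^2+\tau_nE_n$. Then $L_{n+1}-L_n$ equals the left side of (6) plus
$$(\tau_n-\sigma_n)(E_{n+1}-E_n)+(\tau_{n+1}-\tau_n)E_{n+1}.$$
The conclusion follows from (6), (7), and $-\delta_n\|e_n\|^2=-\delta_nL_n+\delta_n\tau_nE_n$. □

*Proof of Theorem 3.1(i)* Take $t_n:=a_n$. If $x_n\to x^\star$, then $h_n\to x^\star$ by Lemma 3.1(iii).

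Conversely, suppose that $h_n\to x^\star$. Then $s_n\to0$ and
$$g_n=\beta_n(h_n-h_{n-1})+a_n\beta_n(h_{n-1}-u)=o(\beta_n).$$
Choose $\tau_n:=\sup_{k\ge n}\sigma_k$, which is nonincreasing. We have $\delta_n=2(a_n-\frac98\beta_n)+O(\eta_n^2)$, and so $w_n=o(\eta_n+\eta_{n-1})$.

By (3) with $\nu=9/8$, Proposition 2.3 applies with $\theta_n=\eta_n$ and scale $S_n^2$. Thus $\|x_n-h_n\|=o(S_n)$, and Lemma 3.1(ii) gives $x_n\to x^\star$. The last assertion follows from Proposition 2.2(i). □

*Proof of Theorem 3.1(ii)* The damping may now be much smaller than $a_n$, so we adjust the comparison sequence. Put
$$b_n:=b(a_n),\qquad t_n:=\frac{a_n(1-b_n)}{1-a_nb_n}\in(0,1).$$
Then $t_n/a_n\to1$. Since $b$ is Lipschitz near $0$, (C3) implies that $(b_n)$ and $(t_n)$ have bounded variation. Proposition 2.2 gives $h_n\to x^\star$ and $\sum a_ns_n<\infty$. From $\beta_n\le b_n+\gamma_n^-$, we also get $\sum\beta_ns_n<\infty$.

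The Halpern recursion can be written as $h_{n+1}=a_nu+\rho_nTh_n+a_nb_n(h_{n+1}-u)$. Therefore,
$$g_n=\beta_n(h_n-h_{n-1})-a_n\gamma_n(h_{n-1}-u)-a_nb_n(h_{n+1}-h_{n-1}),$$
and $\|g_n\|=O(\eta_ns_n+a_n|\gamma_n|)$.

Choose $\tau_n:=\bar\beta_n/(2-\bar\beta_n)$, where $\bar\beta_n:=\max\{b_n,\beta_n\}=b_n+\gamma_n^-$. This sequence has bounded variation, and $0\le\tau_n-\sigma_n=O(|\gamma_n|)$. By (1), $\delta_n=(\frac94+o(1))\gamma_n$. Consequently, $w_n$ is at most $o(|\gamma_n|)$ plus a summable sequence.

Moreover, $\delta_n\ge2|\gamma_n|-5\gamma_n^-$ for large $n$. Proposition 2.3 with $\theta_n=|\gamma_n|$ and scale $S_n^2$ gives $\|x_n-h_n\|=o(S_n)$. Lemma 3.1(ii) finishes the proof. □

Our counterexamples must respect the initialization in Algorithm 3.1, and the first parameters are arbitrary. The following lemma deals with this by adding one coordinate.

**Lemma 3.3** *Let $Y$ be $\mathbb C$ or $\ell^\infty(\Gamma)$, and give $X:=Y\times\mathbb R$ the Euclidean or the maximum norm, respectively. For a bounded sequence $(z_n)\subset Y$, define $y_0:=0$, $p_0:=z_0$, and*
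$$p_{n+1}:=z_n-y_n+\beta_np_n,\qquad y_{n+1}:=\rho_n(z_n+\beta_np_n).\tag{8}$$
*Then $(y_n)$ and $(p_n)$ are bounded. Suppose further that, for some $N\ge1$,*
$$\|z_n-z_m\|\le\|y_n-y_m\|,\qquad\|z_n\|\le\|y_n\|\qquad(m,n\ge N).\tag{9}$$
*Then there are a nonexpansive $T\colon X\to X$ with $T0=0$, and a point $x_0$, for which Algorithm 3.1 generates a bounded sequence with $\|x_n-Tx_n\|\ge\|y_n-z_n\|$.*

*Proof* Let $Z:=\sup\|z_n\|$. When $\beta_n\le1/6$,
$$2\|y_{n+1}\|+\|p_{n+1}\|\le3Z+\tfrac12(2\|y_n\|+\|p_n\|).$$
This proves boundedness.

For $\lambda\in(0,1/4)$, let $(\xi_n,\pi_n)$ be the sequence $(x_n,v_n)$ that (2) generates for the mapping $t\mapsto\lambda t$ on $\mathbb R$, starting at $\xi_0=1$. When $\beta_n\le1/10$,
$$4|\xi_{n+1}|+|\pi_{n+1}|\le4a_n+\tfrac12(4|\xi_n|+|\pi_n|),$$
so $\xi_n\to0$. By induction, $\xi_n$ is a polynomial in $\lambda$ of degree exactly $n$, and $\pi_n$ has degree at most $\max\{n,1\}$. Avoiding countably many values of $\lambda$, we can make all the $\xi_n$ distinct and nonzero. There is then $d>0$ such that $|\xi_m|\ge d$ and $|\xi_m-\xi_n|\ge d$ whenever $m<N$ and $n\ne m$.

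Take $M>0$ with $M(1-\lambda)d\ge2Z$, and define
$$x_n:=(y_n,M\xi_n),\qquad Tx_n:=(z_n,\lambda M\xi_n),\qquad T0:=0 .$$
By (9), $T$ is nonexpansive on $\{0\}\cup\{x_n:n\ge N\}$. For $m<N$ and $n\ne m$,
$$\|Tx_m-Tx_n\|\le2Z+\lambda M|\xi_m-\xi_n|\le M|\xi_m-\xi_n|\le\|x_m-x_n\|.$$
The same estimate holds with $0$ in place of $x_n$. Extend $T$ by Proposition 2.1. By (2) and (8), Algorithm 3.1 started at $x_0=(0,M)$ generates $(x_n)$. □

*Proof of Theorem 3.1(iii)* Let $\zeta:=(1+i\sqrt{15})/4$, and let $P$ be the projection onto the closed unit disk of $\mathbb C$. Choose $N\ge2$ such that $a_n,\beta_n\le1/100$ for $n\ge N-1$. In (8), take
$$z_n:=0\ \ (n<N-1),\qquad z_{N-1}:=1,\qquad z_n:=\zeta P(y_n)\ \ (n\ge N).$$
Then (9) holds. We claim that
$$0<|y_n|\le2,\qquad|p_n|\le5|y_n|\qquad(n\ge N).$$
This holds at $N$, since $y_N=\rho_{N-1}$ and $p_N=1$. If it holds at $n$, then $|z_n|\ge|y_n|/2$. It follows that $0.44|y_n|\le|y_{n+1}|\le1.1$ and $|p_{n+1}|\le2.05|y_n|$, which proves the claim.

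Since $|y_n-z_n|\ge(\sqrt{15}/8)|y_n|$ for $n\ge N$, Lemma 3.3 reduces the proof to showing that $y_n\not\to0$.

Suppose that $y_n\to0$, so that eventually $z_n=\zeta y_n$. The ratios $q_n:=p_n/y_n$ satisfy $|q_n|\le5$ and
$$\frac{y_{n+1}}{y_n}=\rho_n(\zeta+\beta_nq_n),\qquad q_{n+1}=\frac1{\rho_n}\left(1-\frac1{\zeta+\beta_nq_n}\right).$$
Put $\omega:=\bar\zeta$, $q:=1-\omega$, and $m_n:=\eta_n+\eta_{n-1}+\eta_{n-2}$. Until $C_0$ is chosen, all $O$-constants are absolute. The recursion first gives $q_n=q+O(\eta_{n-1})$, and then
$$q_n=q(1+a_{n-1}+\omega^2\beta_{n-1})+O(m_n^2).$$
The real parts of $\omega,\omega^2,\omega^3,\omega^4$ are $\frac14,-\frac78,-\frac{11}{16},\frac{17}{32}$. Hence
$$\mathrm{Re}(\omega q)=\tfrac98,\qquad\mathrm{Re}(\omega^3q)=-\tfrac{39}{32},\qquad\mathrm{Re}(\omega^2q^2)=\tfrac{33}{32}.$$
Expanding $\log\rho_n+\mathrm{Re}\log(1+\beta_n\omega q_n)$, we find that
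$$\log\frac{|y_{n+1}|}{|y_n|}=-a_n-\tfrac12a_n^2+\tfrac98\beta_n(1+a_{n-1})-\tfrac{39}{32}\beta_n\beta_{n-1}-\tfrac{33}{64}\beta_n^2+O(m_n^3).$$

Let
$$R_n:=|\gamma_n|+|\gamma_{n-1}|+|\gamma_{n-2}|+|a_n-a_{n-1}|+|a_{n-1}-a_{n-2}|.$$
Then $a_{n-1}=a_n+O(R_n)$ and $m_n=O(a_n+R_n)$, while both $\beta_n$ and $\beta_{n-1}$ equal $\frac89a_n+O(a_n^2+R_n)$. In the linear term $\frac98\beta_n$, substitute $\beta_n=b(a_n)-\gamma_n$ and use (1). The terms in $a_n$ cancel. So do those in $a_n^2$, because
$$\tfrac98\cdot\tfrac{188}{243}-\tfrac12+1-\tfrac{111}{64}\cdot\tfrac{64}{81}=0 .$$
What remains is
$$\log\frac{|y_{n+1}|}{|y_n|}=-\tfrac98\gamma_n+O(a_n^3)+o(R_n).$$

Choose $C_0$ so that $\frac98C_0$ exceeds this last $O$-constant by at least $1$. Put $\gamma_n':=\gamma_n+C_0a_n^3$ and $U_n:=|\gamma_n'|+a_n^3$. Then
$$\log\frac{|y_{n+1}|}{|y_n|}\ge U_n-3(\gamma_n')^+-o(R_n).$$
By (C3), $R_n$ is at most $O(U_n+U_{n-1}+U_{n-2})$ plus a summable sequence. When we sum over $n$, the terms $U_n$ therefore absorb the terms $o(R_n)$ up to a constant. Since $\sum(\gamma_n')^+<\infty$, the sequence $\log|y_n|$ is bounded below. This contradicts $y_n\to0$. □

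### 3.2 Proof of Theorem 3.2

Put $r:=1/\sqrt2$. Both parts of the proof rest on the interaction between distances over one step and over two steps.

*Proof of Theorem 3.2(i)* Put $D_n:=\|x_n-x_{n-1}\|$ and $D_n':=\|x_n-x_{n-2}\|$. In this proof, $w_n$ denotes any quantity of the form
$$o(\eta_n+\eta_{n-1}+\eta_{n-2})+O(|a_n-a_{n-1}|+|a_{n-1}-a_{n-2}|).$$
For $j=1,2$, equation (4) gives, up to a vector of norm at most $w_nS_n$,
$$x_{n+1}-x_{n+1-j}=\rho_n(Tx_n-Tx_{n-j})+\beta_n(x_n-x_{n-1})-\beta_{n-j}(x_{n-j}-x_{n-j-1}).$$
For $j=2$, this implies
$$D_{n+1}'\le(1-a_n)D_n'+\beta_nD_n+\beta_{n-2}D_{n-2}+w_nS_n.\tag{10}$$
For $j=1$, add $\beta_n(x_{n+1}-x_n)$ to both sides before taking norms. This yields
$$(1+\beta_n)D_{n+1}\le(1-a_n)D_n+\beta_nD_{n+1}'+\beta_{n-1}D_{n-1}+w_nS_n .$$
By (10), $D_{n+1}'\le D_n'+o(S_n)$. Dividing by $1+\beta_n$, we obtain
$$D_{n+1}\le(1-a_n-\beta_n)D_n+\beta_nD_n'+\beta_{n-1}D_{n-1}+w_nS_n.\tag{11}$$

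Define
$$L_n:=D_n+\beta_{n-1}D_{n-1}+r(D_n'+\beta_{n-1}D_{n-1}+\beta_{n-2}D_{n-2}).$$
Inequalities (10) and (11) give
$$L_{n+1}\le L_n-a_n(D_n+rD_n')+\beta_n(D_n'+2rD_n)+w_nS_n .$$
Now $D_n'+2rD_n=\sqrt2(D_n+rD_n')$ and $D_n+rD_n'=L_n+o(S_n)$. Hence
$$L_{n+1}\le(1-a_n+\sqrt2\beta_n)L_n+w_nS_n .$$

By (C3) and (3) with $\nu=\sqrt2$, Proposition 2.3 gives $D_n\le L_n=o(S_n)$. Lemma 3.1(iii) shows that $(x_n)$ is bounded and $\|x_n-h_n\|\to0$. Thus $D_n\to0$, and Lemma 3.1(i) gives $\|x_n-Tx_n\|\to0$. The last assertion follows from Proposition 2.2(ii). □

*Proof of Theorem 3.2(ii)* For $k\ge1$, put $\ell_k:=1+\sum_{j\ge k}|a_j-a_{j-1}|$, so that $\ell_k\downarrow1$. Let $\Gamma$ be the set of all real sequences $f=(f_k)_{k\in\mathbb N}$ with
$$|f_k|\le r,\qquad|f_k-f_{k-1}|\le\ell_k .$$
Define $z_k\in\ell^\infty(\Gamma)$ by $z_k(f):=f_k$. Then
$$\|z_k\|\le r,\qquad\|z_k-z_j\|\le2r,\qquad\|z_{k+1}-z_k\|\le\ell_{k+1}.\tag{12}$$

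The sequences in (8) are bounded. Hence $y_{n+1}=z_n+o(1)$ and $p_n=z_{n-1}-z_{n-2}+o(1)$. Consequently, in the norm of $\ell^\infty(\Gamma)$,
$$y_{n+1}=(1-a_n)z_n+\beta_n(z_{n-1}-z_{n-2})+o(\eta_n).\tag{13}$$
By hypothesis, $\beta_n-ra_n\ge c\eta_n$ for some $c>0$ and all large $n$.

Let $n>m$ with $m$ large. We evaluate (13) at the following $f\in\Gamma$, whose unlisted entries are zero.

- If $n\ge m+3$, take $(f_{m-2},f_{m-1},f_m)=(1-r,-r,-r)$ and $(f_{n-2},f_{n-1},f_n)=(r-1,r,r)$.
- If $n=m+2$, take $(f_{m-2},\dots,f_{m+2})=(1-r,-r,-r,1-r,r)$.
- If $n=m+1$, take $(f_{m-2},\dots,f_{m+1})=(1-r,-r,r-\ell_n,r)$.

In the first two cases,
$$y_{n+1}(f)=r+(\beta_n-ra_n)+o(\eta_n)\ge r,$$
$$y_{m+1}(f)=-r-(\beta_m-ra_m)+o(\eta_m)\le-r .$$
Thus $\|y_{n+1}-y_{m+1}\|\ge2r$ and $\|y_{n+1}\|\ge r$.

In the third case, $\ell_n\to1$ and $2r^2=1$ give
$$\begin{aligned}
y_{n+1}(f)-y_n(f)&=\ell_n-ra_n-(1-r)a_m+(2r-1)\beta_n+\beta_m+o(\eta_n+\eta_m)\\
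&=\ell_n+(2r-1)(a_m-a_n)+(2r-1)(\beta_n-ra_n)+(\beta_m-ra_m)+o(\eta_n+\eta_m)\\
&\ge\ell_n-|a_n-a_{n-1}|=\ell_{n+1}.
\end{aligned}$$

Comparing these estimates with (12), we obtain (9) for a large $N$. Finally, $\|y_{n+1}-y_n\|\ge1$ and $y_{n+1}-z_n\to0$ imply $\liminf\|y_n-z_n\|\ge1$. Lemma 3.3 supplies the required mapping on $\ell^\infty(\Gamma)\times\mathbb R$, which is again a space of bounded functions with the supremum norm. □

## 4 Examples and Conclusion

**Example 4.1** Let $\alpha_n:=(n+2)^{-p}$ and $\beta_n:=\beta(n+2)^{-q}$, where $p\in(0,1]$ and $q,\beta>0$. The condition $\beta_n\le\alpha_n^2$ of [14] forces $q\ge2p$. By Corollary 3.1, the parameters are admissible exactly in the following three cases:

- $q>p$;
- $q=p$ and $\beta<8\mu/9$;
- $q=p\le1/2$ and $\beta=8\mu/9$.

**Example 4.2** Let $a_n:=(n+2)^{-p}$ with $1/3<p\le1/2$, and let $\beta_n:=\frac89a_n+ca_n^2$ with $c\ge0$. Corollary 3.1(iii) shows that the parameters are admissible if and only if $c<188/243$.

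**Example 4.3** Let $a_n:=1/(n+2)$. Put $\beta_n:=1/j$ if $n=2^j$ with $j\ge1$, and $\beta_n:=0$ otherwise. Then $\sum\beta_n=\infty$ and $\limsup\beta_n/a_n=\infty$. Nevertheless, (A$_\kappa$) holds for every $\kappa>0$. Algorithm 3.1 therefore converges strongly in every uniformly smooth Banach space.

We have shown that, under Assumption 3.1 and (C3), the accelerated Halpern algorithm needs no boundedness assumption and tolerates momentum of the same order as its anchoring weights. The sharp ratio is $8/9$ for strong convergence in Hilbert spaces. It is $1/\sqrt2$ for vanishing residuals over all Banach spaces.

Three questions are not settled here.

1. When $\sum a_n^3=\infty$, Theorem 3.1 leaves a gap of width $O(a_n^3)$ at the critical curve.
2. When both $\sum\gamma_n^+$ and $\sum\gamma_n^-$ diverge, we give only a sufficient condition for convergence.
3. We do not know whether $1/\sqrt2$ remains sharp within the class of uniformly smooth spaces.
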